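# Optimal Federated Optimization of Data-Smooth Losses without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that seeks an $\epsilon$-stationary point of a non-convex empirical risk held by a large population of clients. The best known general methods need on the order of $\epsilon^{-3}$ client uploads. Jadbabaie, Makur, and Shah proposed to reduce federated costs by using the smoothness of the loss in the data, but their guarantee requires strong convexity, low-dimensional data, and a conditioning hypothesis. We remove all three requirements and determine how much such smoothness can save. Suppose that the gradients, as functions of the data, lie in a ball of radius $\sigma$ in some reproducing kernel Hilbert space that is unknown to the algorithm. The gradient matrix may have full rank, and the condition covers bounded neural networks with entire activations in any input dimension. We prove that the optimal federated oracle complexity is
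$$\tilde\Theta\big(\phi\,(\sigma^2\epsilon^{-2}+L\Delta\,\sigma^{1/2}\epsilon^{-5/2})\big),$$
where $\phi$ is the cost of an upload, $L$ is the mean-square smoothness constant, and $\Delta$ is the initial gap. More generally, if the gradients are within $\zeta$ of such a ball and within $\zeta$ of rank $r$, the optimal complexity is $\tilde\Theta(\phi(\sigma^2+L\Delta\sqrt R)/\epsilon^2)$ with $R=\min\{r,\sigma/\epsilon\}+\zeta^2/\epsilon^2$. The lower bound allows randomization, local computation, and arbitrary messages. The upper bound rests on an estimation theorem: for the one-time price of a single Monte Carlo estimate, up to logarithms, adaptively chosen gradients can be estimated with $\tilde O(R)$ uploads each.

## I. Introduction

In federated empirical risk minimization, each of $m$ clients holds $s$ data samples, and a server seeks to minimize
$$F(\theta)\triangleq\frac1m\sum_{c=1}^m f_c(\theta),\qquad f_c(\theta)\triangleq\frac1s\sum_{j=1}^s f(x^{(c,j)};\theta)\tag{1}$$
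over $\theta\in\mathbb R^p$, where $x^{(c,j)}\in\mathbb R^d$. Most analyses make no use of how the loss $f$ depends on $x$. Jadbabaie, Makur, and Shah [1], [2] observed that this dependence is usually smooth, so that some samples' gradients can be predicted from others'. Their $\mathsf{FedLRGD}$ algorithm [1] learns the prediction weights from gradient evaluations alone.

The analysis in [1] assumes strong convexity and a conditioning bound, and it yields a gain when $d$ is sub-logarithmic in the sample size. The motivating experiments, however, concern neural networks with hundreds or thousands of inputs. In this paper, we ask how much smoothness in the data is worth when the loss is non-convex, the dimension is arbitrary, and no basis in which the loss is smooth is known. We answer this question up to logarithmic factors.

### A. Federated Learning and Smoothness in Data

Three lines of work are closest to ours.

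1. **Methods that ignore the data.** Recursive variance reduction [7], [8] finds an $\epsilon$-stationary point with $O(\min\{\epsilon^{-3},m+\sqrt m\,\epsilon^{-2}\})$ gradients. The exponent $3$ is optimal for stochastic oracles [9]. Federated versions [10]–[12] replace the smoothness constant by a similarity constant, but have the same dependence on $\epsilon$ and $m$.

2. **Methods that know the function space.** The interpolation methods of [2], [3] evaluate the loss on a grid of virtual data points, and need $d$ to be sub-logarithmic in the sample size. Least-squares control variates [4] need a basis and the data distribution. Control functionals [5] and kernel quadrature [6] need the kernel.

3. **Methods that learn the function space.** $\mathsf{FedLRGD}$ inverts $r\times r$ matrices of partial derivatives, whose smallest singular values are assumed to be at least $r^{-\alpha}$. This hypothesis conflicts with smoothness. For $\eta$-Hölder gradients, [1, Theorem 1] bounds the same singular values by $O(r^{1-\eta/d})$. That is eventually below $r^{-\alpha}$ in the regime $\eta>(2\alpha+2)d$ of [1, Theorem 2]. A different mechanism is therefore needed.

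### B. Main Contributions

1. Theorem 1 shows that $K$ adaptively chosen gradients of $F$ can be estimated to root-mean-square accuracy $\epsilon$ with $\tilde O(\sigma^2/\epsilon^2+KR)$ uploads. No kernel, basis, server data, or conditioning assumption is used.

2. Theorem 2 gives an algorithm, Federated Cascaded Regression ($\mathsf{FedCR}$), with federated oracle complexity $\tilde O(\phi(\sigma^2+L\Delta\sqrt R)/\epsilon^2)$. With no rank assumption at all, this lowers the exponent of $1/\epsilon$ from $3$ to $5/2$.

3. Theorem 3 gives a matching lower bound for all randomized algorithms when the population and the parameter dimension are large.

4. Proposition 1 verifies our smoothness assumption for neural networks in any dimension and for the Hölder classes of [1].

### C. Outline

Section II states the assumptions and the cost model. Section III presents the algorithm and the main results. Section IV proves the estimation theorem, and Section V proves the complexity bounds. Section VI concludes, and the Appendix treats the examples.

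## II. Formal Setup

### A. Notational Preliminaries

We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_{\mathrm{op}}$ for the Euclidean, Frobenius, and operator norms. All projections are orthogonal. Unless stated otherwise, $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log(2\sigma/\epsilon)$, or of $\log(2\sigma/\delta)$ when the accuracy is $\delta$. Let
$$g_\theta(c)\triangleq\nabla f_c(\theta),\qquad G_\theta\triangleq m^{-1/2}\,[\,g_\theta(1)\ \cdots\ g_\theta(m)\,]\in\mathbb R^{p\times m}.$$
For a random sequence $Z=(Z_1,\dots,Z_K)$ of matrices, define the norm
$$\|Z\|_{\mathrm{av}}^2\triangleq\frac1K\sum_{t=1}^K\mathbb E\|Z_t\|_{\mathrm F}^2 .$$
For a fixed matrix $V$, the sequence $(Z_tV)_t$ is denoted $ZV$.

### B. Assumptions on Loss Function

Fix $L,\Delta,\sigma>0$, $\zeta\in[0,\sigma]$, and $r\in\mathbb N\cup\{\infty\}$.

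1. **Smoothness in parameter.** We have $F(0)-\inf F\le\Delta$, and $\|G_\theta-G_\vartheta\|_{\mathrm F}\le L\|\theta-\vartheta\|$ for all $\theta,\vartheta$.

2. **Smoothness in data.** There are vectors $\psi_1,\dots,\psi_m$ in the unit ball of a Hilbert space with the following property. For each $\theta$, there are $a_\theta\in\mathbb R^p$ and a linear map $C_\theta$ into $\mathbb R^p$ such that
$$\|C_\theta\|_{\mathrm F}\le\sigma,\qquad \max_{c\in[m]}\|g_\theta(c)-a_\theta-C_\theta\psi_c\|\le\zeta .$$

3. **Approximate rank.** There is a projection $P$ on $\mathbb R^m$ of rank at most $r$ such that $\|G_\theta(I-P)\|_{\mathrm F}\le\zeta$ for all $\theta$.

Assumption 3 is optional, since it is empty when $r=\infty$. Algorithms know the numerical parameters, but not $\psi_c$, $a_\theta$, $C_\theta$, or $P$. For $0<\epsilon\le\sigma$, define the *effective rank*
$$R(\epsilon)\triangleq\min\Big\{r,\frac\sigma\epsilon\Big\}+\frac{\zeta^2}{\epsilon^2}\ \in\ \Big[1,\frac{2\sigma^2}{\epsilon^2}\Big].\tag{2}$$

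### C. Motivation and Background Literature for Assumptions

Assumption 1 is the mean-square smoothness of [8], [9]. It holds whenever every $\nabla_\theta f(x;\cdot)$ is $L$-Lipschitz, as in [1]. Assumption 3 is a Frobenius-norm approximation of the kind studied in [1, Theorem 1], with one subspace shared by all coordinates.

Assumption 2 is a vector-valued bound on the max-norm [13]; related conditions underlie the low rank approximations of [14]. It holds with $\zeta=0$ when the partial derivatives of $f$ lie in the Hilbert space of a kernel bounded by one, with squared norms summing to at most $\sigma^2$. Then $\psi_c$ is the average feature vector of client $c$. At the other extreme, $\zeta=\sigma$ covers all problems with heterogeneity bounded by $\sigma$.

We may restrict the Hilbert space to the span of the $\psi_c$, so that $\Psi\triangleq m^{-1/2}[\psi_1\cdots\psi_m]$ is a matrix with $\|\Psi\|_{\mathrm F}\le1$. Let $P_j$ project onto its top $j$ right singular vectors. Then $\|\Psi(I-P_j)\|_{\mathrm{op}}\le j^{-1/2}$, so when $a_\theta=0$,
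$$\|G_\theta(I-P_j)\|_{\mathrm F}\le\zeta+\sigma/\sqrt j .\tag{3}$$

**Proposition 1 (Smooth Losses).**

(a) *Let the data lie in the unit ball of $\mathbb R^d$. Suppose that, for every $\theta$, each partial derivative $\partial f/\partial\theta_i$ has an expansion $\sum_{k\ge0}\langle A_k,x^{\otimes k}\rangle$ with $\sum_k2^{k/2}\|A_k\|_{\mathrm F}\le B$. Then Assumption 2 holds with $\sigma=B\sqrt{2p}$ and $\zeta=0$. This applies to the squared loss of the bounded networks with entire activations defined in the Appendix, with $B$ independent of $d$ and of the width.*

(b) *Suppose that the partial derivatives are uniformly bounded and $(\eta,L_2)$-Hölder on $[0,1]^d$, as in [1]. For every integer $k\ge0$, Assumptions 2 and 3 hold with*
$$r=O(2^k),\qquad \zeta=O(\sqrt p\,2^{-k\eta/d}),\qquad \sigma=O\Big(\sqrt p\sum_{j=0}^k2^{j(1/2-\eta/d)}\Big).$$
*Here the constants depend on $d$, $\eta$, $L_2$, and the uniform bound.*

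### D. Federated Oracle Complexity

We use the cost measure of [1, Definition 1], and allow participation to vary between epochs. In epoch $t$, the server selects a set $\mathcal C_t$ of clients and sends them any information, at no cost. Each selected client makes at most $b_t$ adaptive calls to a value-and-gradient oracle for its own samples. It then uploads one vector in $\mathbb R^p$. The total cost is
$$\Gamma\triangleq\sum_t\big(b_t+\phi\,|\mathcal C_t|\big).$$
The losses are accessible only through these local oracles, as in [12]. We assume $s\le\phi$, so that a local gradient costs no more than an upload.

Let $\Gamma^*(\epsilon)$ be the least budget within which some randomized algorithm outputs a point $\theta^*$ with $\|\nabla F(\theta^*)\|\le\epsilon$, with probability at least $2/3$, on every instance satisfying Assumptions 1–3.

## III. Main Results and Discussion

### A. Adaptive Gradient Estimation

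Our first result makes no use of smoothness in the parameter.

**Theorem 1 (Adaptive Gradient Estimation).** *Suppose that Assumptions 2 and 3 hold, and let $0<\delta\le\sigma$ and $K\in\mathbb N$. Algorithm 1 below draws a list of anchor clients and then answers queries $\theta_1,\dots,\theta_K$ with vectors $\widehat{\nabla F}_t$. With probability at least $0.99$, the anchors are such that the following holds for every rule that chooses each query from the past:*
$$\frac1K\sum_{t=1}^K\mathbb E\big\|\widehat{\nabla F}_t-\nabla F(\theta_t)\big\|^2\le\delta^2,\qquad \mathbb E\,\Gamma=\tilde O\Big(\phi\Big(\frac{\sigma^2}{\delta^2}+K\,R(\delta)\Big)\Big).$$

The term $\sigma^2/\delta^2$ is the worst-case cost of answering a single query. Up to logarithms, it also pays for learning all of the unknown structure.

The main difficulty is visible in the full rank case $r=\infty$, $\zeta=0$. By (3), about $\sigma/\delta$ directions must be learned. Estimating the mean of each by Monte Carlo can cost $\sigma^3/\delta^3$ in total, which would cancel the gain in optimization. We instead learn the directions in stages, each of which works on the residual of the previous stage. For this we need a regression method that uses few labels and barely amplifies errors, even under adaptive queries.

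Fix $J\in\mathbb N$ and $\nu>0$. The *selective ridge filter* receives features $X_1,\dots,X_K\in\mathbb R^{p\times M}$ and starts from $A_0=K\nu I$. At time $t$, it computes
$$\tau_t=\|X_tA_{t-1}^{-1}X_t^{\mathrm T}\|_{\mathrm{op}},\qquad \pi_t=\min\{1,J\tau_t\},$$
and tosses a coin that declares $t$ a *probe* with probability $\pi_t$. It sets $\omega_t=1/\pi_t$ at a probe and $\omega_t=0$ otherwise, except that $\omega_t=1$ if $X_t=0$. It then updates $A_t=A_{t-1}+\omega_tX_t^{\mathrm T}X_t$. For a sequence $Y$ of matrices with $p$ rows, define
$$(HY)_t\triangleq\begin{cases}Y_t,&\pi_t=1,\\ X_tA_{t-1}^{-1}\sum_{u<t}\omega_uX_u^{\mathrm T}Y_u,&\pi_t<1.\end{cases}$$

Call a sequence *predictable* if its $t$th term is determined before the coins of time $t$ are tossed. The map $H$ is linear, reads $Y$ only at probes, and satisfies $H(YV)=(HY)V$. If $X$ is predictable, then $H$ preserves predictability.

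**Lemma 1 (Selective Ridge Filter).** *Let $X$ and $Y$ be predictable. For every fixed matrix $V$,*
$$\|Y-HY\|_{\mathrm{av}}^2\le\Big(1+\frac1J\Big)\big(\|Y-XV\|_{\mathrm{av}}^2+\nu\|V\|_{\mathrm F}^2\big).\tag{4}$$
*For every fixed projection $\Pi$ of rank at most $j$, the expected number of probes is at most*
$$2J\Big(j\log\Big(1+\frac{\|X\|_{\mathrm{av}}^2}{\nu}\Big)+\frac{\|X(I-\Pi)\|_{\mathrm{av}}^2}{\nu}\Big).\tag{5}$$

The filter combines online ridge regression [16] with online leverage sampling [17]. Taking $V=0$ in (4) shows that $I-H$ has norm at most $\sqrt{1+1/J}$. Thus $J$ such maps can be composed at the loss of only a constant factor.

### B. Federated Cascaded Regression

We first normalize the estimation problem. At each query, the server obtains $g_\theta(1)$, which is subtracted from every client's gradient and added back to the answer. The shifted gradients are within $2\zeta$ of $(2C_\theta)(\psi_c-\psi_1)/2$. They satisfy Assumption 3 with rank $r+1$, after the all-ones vector is added to the range of $P$. Put
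$$\bar r=\lceil R(\delta)\rceil+1,\qquad \bar\zeta=4\delta\sqrt{\bar r},\qquad\bar\sigma=8\sigma .$$
If $r\le\sigma/\delta$, then $r+1\le\bar r$. Otherwise $\bar r\ge\sigma/\delta$, and (3) gives a rank $\bar r$ approximation with error at most $2\zeta+2\sigma/\sqrt{\bar r}\le\bar\zeta$. So the shifted gradients satisfy Assumptions 2 and 3 with $(\bar\sigma,\bar r,\bar\zeta)$. Moreover, $\bar\zeta\le\bar\sigma$ by (2).

We drop the bars in Algorithm 1 and Section IV, where we may therefore assume
$$a_\theta=0,\qquad \delta\sqrt r\le\zeta\le\sigma,\tag{6}$$
and must prove the cost bound $\tilde O(\phi(\sigma^2+K\zeta^2)/\delta^2)$.

The estimator uses the parameters
$$\gamma=\frac{\zeta^2}{\sigma^2},\qquad M=\Big\lceil\frac{18}\gamma\log\frac{1600}\gamma\Big\rceil,\qquad J=1+\Big\lfloor\log_2\frac1\gamma\Big\rfloor,$$
$$\rho_\ell^2=2^{1-\ell}\sigma^2,\qquad r_\ell=\min\{r,2^\ell\},\qquad\nu_\ell=\frac{\rho_\ell^2}{r_\ell},\qquad N_\ell=\Big\lceil\Big(\frac{3c_0(J+1)\rho_{\ell-1}}\delta\Big)^2\Big\rceil,$$
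where $c_0$ is a large absolute constant. Note that $\zeta\le\rho_J\le\sqrt2\,\zeta$.

**Algorithm 1 (Cascaded gradient estimator).** Draw anchors $c_1,\dots,c_M$ independently and uniformly from $[m]$, and write $\tilde G_\theta=M^{-1/2}[g_\theta(c_1)\cdots g_\theta(c_M)]$. On query $\theta_t$:

1. Compute an approximation $X_t$ of $\tilde G_{\theta_t}$ by contacting some of the anchors, as in Lemma 3.

2. Set $X^1_t=X_t$ and $h^1_t(c)=g_{\theta_t}(c)$. For $\ell\in[J]$, let $H_\ell$ be the filter with features $X^\ell$ and parameter $\nu_\ell$, and define
$$X^{\ell+1}=X^\ell-H_\ell X^\ell,\qquad h^{\ell+1}(c)=h^\ell(c)-H_\ell h^\ell(c).$$

3. For each $\ell\in[J+1]$, draw $N_\ell$ fresh independent uniform clients, and let $y^\ell_t$ be the average of their residuals $h^\ell_t(c)$.

4. Toss the coins of the filters. Contact the $\ell$th sample, and so obtain $y_t^\ell$, only if $t$ is a probe of $H_\ell$ or $\ell=J+1$.

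5. Return $\widehat{\nabla F}_t=\sum_{\ell=1}^J(H_\ell y^\ell)_t+y_t^{J+1}$.

By induction on $\ell$, the residual $h_t^\ell(c)$ is a linear function of client $c$'s gradients at $\theta_t$ and at the earlier probes. The server knows this function and broadcasts it. Hence, even a client contacted for the first time can compute its residual and upload it as one vector.

As in $\mathsf{FedLRGD}$, clients regress their gradients on those of a reference set. Here the probes are selected online, and ridge regression replaces inversion. Multilevel sampling, in the spirit of [18], replaces full participation. Level $\ell$ has at most about $2^\ell$ probes, each costing about $2^{-\ell}\sigma^2/\delta^2$ uploads.

We combine this estimator with the recursive updates of [7], [8].

**Algorithm 2 ($\mathsf{FedCR}$).** Set $\delta=\epsilon/4$, $q=\lceil\sqrt{R(\epsilon)}\,\rceil$, $K=\lceil64L\Delta/(q\epsilon^2)\rceil$, and $\theta^{(0)}=0$. For $i=0,\dots,qK-1$:

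1. If $q$ divides $i$, let $v_i$ be the answer of Algorithm 1 at $\theta^{(i)}$.
2. Otherwise, let $v_i$ be $v_{i-1}$ plus the average of $g_{\theta^{(i)}}(c)-g_{\theta^{(i-1)}}(c)$ over $q$ fresh independent uniform clients.
3. Set $\theta^{(i+1)}=\theta^{(i)}-v_i/(2L)$.

Output one of $\theta^{(0)},\dots,\theta^{(qK-1)}$ uniformly at random.

### C. Federated Oracle Complexity of $\mathsf{FedCR}$

**Theorem 2 (Upper Bound).** *For all $m$ and $p$, and all $0<\epsilon\le\sigma$, $\mathsf{FedCR}$ achieves*
$$\Gamma^*(\epsilon)=\tilde O\Big(\phi\,\frac{\sigma^2+L\Delta\sqrt{R(\epsilon)}}{\epsilon^2}\Big).$$

For the losses of Proposition 1(a) with $B=O(1)$, the bound is
$$\tilde O\big(\phi\,(p\,\epsilon^{-2}+L\Delta\,p^{1/4}\epsilon^{-5/2})\big),$$
with no further dependence on the data dimension.

For Hölder losses with $\eta\ge d/2$, choosing $2^k\approx(p/\epsilon^2)^{d/(2\eta+d)}$ in Proposition 1(b) gives
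$$\tilde O\Big(\frac\phi{\epsilon^2}\Big(p+L\Delta\,(p/\epsilon^2)^{d/(4\eta+2d)}\Big)\Big).$$
For $\eta<d/2$, choosing $2^k\approx1/\epsilon$ gives the exponent $3-\eta/d$ in $1/\epsilon$, so any Hölder smoothness yields a polynomial gain. The algorithm never inspects the data, so $d$ may be the dimension of an unobserved latent parametrization.

### D. Optimality and Comparison to Variance Reduction

**Theorem 3 (Lower Bound).** *There is an absolute constant $c_1$ with the following property. Suppose that $r\ge2$, $\sigma\ge c_1\epsilon$, $L\Delta\ge c_1\epsilon^2$, and $m\ge c_1\sigma^2/\epsilon^2$. If $p$ exceeds a fixed polynomial in $m$, $\phi$, and $L\Delta/\epsilon^2$, then*
$$\Gamma^*(\epsilon)=\Omega\Big(\phi\,\frac{\sigma^2+L\Delta\sqrt{R(\epsilon)}}{\epsilon^2}\Big).$$
*This remains true if an upload may contain everything that the client has observed.*

Theorems 2 and 3 determine $\Gamma^*$ up to logarithmic factors. The table lists three cases, omitting the common term $\sigma^2/\epsilon^2$.

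| Structure of the gradients | $R(\epsilon)$ | Optimal $\Gamma/\phi$ |
|---|---|---|
| Bounded heterogeneity only ($\zeta=\sigma$) | $\Theta(\sigma^2/\epsilon^2)$ | $L\Delta\,\sigma\,\epsilon^{-3}$ |
| Unknown Hilbert ball, any rank ($\zeta=0$) | $\sigma/\epsilon$ | $L\Delta\,\sigma^{1/2}\epsilon^{-5/2}$ |
| Also rank $r\le\sigma/\epsilon$, with error $\zeta\le\epsilon\sqrt r$ | $\Theta(r)$ | $L\Delta\,r^{1/2}\epsilon^{-2}$ |

The first row is the rate of standard variance reduction. In the hard instance for that row, each individual partial derivative has rank at most three across clients. So low rank of the separate coordinates, which is what the experiments in [1] measure, is not sufficient by itself. The features must be shared across coordinates, as they are for smooth losses.

## IV. Analysis of Adaptive Gradient Estimation

We assume (6) throughout this section. In particular, $\|g_\theta(c)\|\le2\sigma$.

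We will use the following fact twice. If $Z\succeq0$ and $\Pi$ is a projection of rank at most $j$, then Hadamard's inequality in a basis adapted to $\Pi$ gives
$$\log\det(I+Z)\le j\log(1+\operatorname{tr}Z)+\operatorname{tr}((I-\Pi)Z).\tag{7}$$

### A. Proof of Lemma 1

By summing over columns, it suffices to prove (4) for a sequence of vectors $y_t$ and a vector $v$. Define
$$Q_t=\min_w\Big\{K\nu\|w\|^2+\sum_{u\le t}\omega_u\|y_u-X_uw\|^2\Big\}.$$
The minimizer is $w_t=A_t^{-1}\sum_{u\le t}\omega_uX_u^{\mathrm T}y_u$. With $e_t=y_t-X_tw_{t-1}$, completing the square gives
$$Q_t-Q_{t-1}=\min_z\big\{z^{\mathrm T}A_{t-1}z+\omega_t\|e_t-X_tz\|^2\big\}\ge\frac{\omega_t\|e_t\|^2}{1+\omega_t\tau_t}.$$
The inequality follows by applying Cauchy–Schwarz to $\|e_t\|\le\|e_t-X_tz\|+(\tau_t\,z^{\mathrm T}A_{t-1}z)^{1/2}$.

If $\pi_t=1$, then $y_t-(Hy)_t=0$. Otherwise, $y_t-(Hy)_t=e_t$ and $\omega_t\tau_t\le1/J$. Therefore,
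$$\frac{1}{1+1/J}\sum_t\omega_t\|y_t-(Hy)_t\|^2\le Q_K\le K\nu\|v\|^2+\sum_t\omega_t\|y_t-X_tv\|^2 .$$
Each $\omega_t$ has conditional mean one and multiplies a predictable quantity. Taking expectations proves (4).

At a probe, $\omega_t\tau_t\ge1/J$. So $\log\det A_t$ increases by
$$\log\det(I+\omega_tX_tA_{t-1}^{-1}X_t^{\mathrm T})\ge\log(1+1/J)\ge\frac1{2J}.$$
The number of probes is thus at most $2J\log\det(I+Z)$, where $Z=(K\nu)^{-1}\sum_t\omega_tX_t^{\mathrm T}X_t$. Applying (7), taking expectations, and using Jensen's inequality proves (5). ∎

### B. Representativeness of the Anchors

The next lemma follows the standard ridge argument for kernel quadrature (cf. [6]). The matrix $W$ appears only in the analysis.

**Lemma 2 (Anchors).** *With probability at least $0.99$, both of the following hold.*

(a) *There is $W\in\mathbb R^{M\times m}$ with $\|W\|_{\mathrm{op}}\le\sqrt2$ and $\|G_\theta-\tilde G_\theta W\|_{\mathrm F}\le4\zeta$ for all $\theta$.*

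(b) *If a projection $P'$ satisfies $\|G_\theta(I-P')\|_{\mathrm F}\le\rho$ for all $\theta$, then some projection $\Pi$ of no larger rank satisfies $\|\tilde G_\theta(I-\Pi)\|_{\mathrm F}\le4\zeta+\sqrt2\rho$ for all $\theta$.*

*Proof.* Let $\tilde\Psi=M^{-1/2}[\psi_{c_1}\cdots\psi_{c_M}]$, $\Xi=\Psi\Psi^{\mathrm T}+\gamma I$, and $\tilde\Xi=\tilde\Psi\tilde\Psi^{\mathrm T}+\gamma I$.

We use the matrix Bernstein inequality [19, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|_{\mathrm{op}}\le\beta$ and $\sum_i\mathbb EZ_i^2\preceq V$, and put $v=\|V\|_{\mathrm{op}}$. Then, for $u\ge\sqrt v+\beta/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{\mathrm{op}}\ge u\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{u^2/2}{v+\beta u/3}\Big).$$

Take $z_i=\Xi^{-1/2}\psi_{c_i}$, $S=\mathbb Ez_iz_i^{\mathrm T}\preceq I$, and $Z_i=(z_iz_i^{\mathrm T}-S)/M$. Since $\|z_i\|^2\le1/\gamma$, we may use $\beta=1/(\gamma M)\le1/18$ and $V=\beta(S+ee^{\mathrm T})$ for any unit vector $e$. Then $\beta\le v\le2\beta$. For $u=1/2$, the probability above is at most $8(1+1/\gamma)\exp(-\gamma M/18)\le0.01$. Outside this event, $\Xi/2\preceq\tilde\Xi\preceq2\Xi$.

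Set $W=\tilde\Psi^{\mathrm T}\tilde\Xi^{-1}\Psi$. We have $\|\tilde\Xi^{-1/2}\tilde\Psi\|_{\mathrm{op}}\le1$ and $\|\tilde\Xi^{-1/2}\Psi\|_{\mathrm{op}}\le\sqrt2$. Hence $\|W\|_{\mathrm{op}}\le\sqrt2$, and
$$\|\Psi-\tilde\Psi W\|_{\mathrm{op}}=\|\gamma\tilde\Xi^{-1}\Psi\|_{\mathrm{op}}\le\sqrt{2\gamma}.$$
By Assumption 2, $\|G_\theta-\tilde G_\theta W\|_{\mathrm F}\le\zeta+\sigma\sqrt{2\gamma}+\sqrt2\zeta\le4\zeta$. This proves (a).

Exchanging the roles of $\Psi$ and $\tilde\Psi$ gives $W'$ with $\|W'\|_{\mathrm{op}}\le\sqrt2$ and $\|\tilde G_\theta-G_\theta W'\|_{\mathrm F}\le4\zeta$. So $\tilde G_\theta$ is within $4\zeta+\sqrt2\rho$ of $G_\theta P'W'$. Letting $\Pi$ project onto the row space of $P'W'$ proves (b). ∎

From here on, we fix anchors for which Lemma 2 holds.

### C. Reconstruction of the Anchors' Gradients

When $r$ is small, there are too many anchors to contact at every query. We therefore learn their common subspace online, as in online principal component analysis [20], and fit within it by the iterative sampling scheme of [21]. A randomized alarm decides when to contact all of them.

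**Lemma 3 (Reconstruction).** *The server can compute $X_t$ online so that $\|X-\tilde G\|_{\mathrm{av}}=O(\zeta)$, where $\tilde G_t=\tilde G_{\theta_t}$. It uses $\tilde O(1)$ epochs per query and $\tilde O(Kr+\sigma^2/\delta^2)$ uploads in expectation.*

*Proof.* Put $\rho=6\zeta$ and $B=2\sigma$. The columns of $\tilde G_t$ have norm at most $B/\sqrt M$, and reading one costs one upload. By Lemma 2(b), a fixed projection $\Pi$ of rank at most $r$ satisfies $\|\tilde G_t(I-\Pi)\|_{\mathrm F}\le\rho$ for all $t$.

*The subspace.* The server stores some of the matrices $\tilde G_u$ and maintains
$$\Sigma=I+\frac1{4\rho^2}\sum_{u\text{ stored}}\tilde G_u^{\mathrm T}\tilde G_u .$$
Let $U$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2$. Call time $t$ *novel* if $\|\tilde G_t(I-U)\|_{\mathrm F}^2>8\rho^2$. Only matrices from novel times will be stored.

Since $\Sigma^{-1}\succeq(I-U)/2$, each storage multiplies $\det\Sigma$ by at least
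$$1+\frac{\operatorname{tr}(\tilde G_t\Sigma^{-1}\tilde G_t^{\mathrm T})}{4\rho^2}\ge2 .$$
After $k$ storages, (7) gives
$$k\log2\le\log\det\Sigma\le r\log\Big(1+\frac{kB^2}{4\rho^2}\Big)+\frac k4 .$$
Also, $\operatorname{rank}U\le\log_2\det\Sigma$. By (6), both $k$ and $\operatorname{rank}U$ are therefore always at most a number $k_0=O(r\log(2\sigma/\delta))$.

*The fit.* At time $t$, start from $Z=0$ and let $k'=\operatorname{rank}U$. If $k'>0$, draw $2k'$ independent indices $i$ with probabilities $U_{ii}/k'$, read those columns, and update
$$Z\leftarrow Z+\sum_{i\text{ drawn}}\frac{1}{2U_{ii}}(\tilde G_t-Z)\,\mathbf e_i\mathbf e_i^{\mathrm T}U ,$$
where $\mathbf e_i$ is the $i$th standard basis vector. The increment has mean $(\tilde G_t-Z)U$. Since $\|\mathbf e_i^{\mathrm T}U\|^2=U_{ii}$, its variance is at most $\frac12\|\tilde G_t-Z\|_{\mathrm F}^2$. As $Z=ZU$, the expected squared error after the update is at most
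$$\|\tilde G_t(I-U)\|_{\mathrm F}^2+\tfrac12\|\tilde G_t-Z\|_{\mathrm F}^2 .$$

Perform $\lceil\log_2(1+B^2/\rho^2)\rceil$ such updates. Then project each column of $Z$ onto the ball of radius $B/\sqrt M$, which cannot increase the error. The resulting error $\mathcal E_t=\|\tilde G_t-Z\|_{\mathrm F}^2$ has conditional mean at most $17\rho^2$ at every time that is not novel.

*The alarm.* Read $n_0=\lceil k_0B^2/(K\rho^2)\rceil$ independent uniform columns. Each sampled column $i$ independently raises an alarm with probability
$$\frac{M\|(\tilde G_t-Z)\mathbf e_i\|^2}{4B^2}\le1 .$$
If there is no alarm, output $X_t=Z$. Otherwise read all columns, output $X_t=\tilde G_t$, and store this matrix if $t$ is novel.

*Error and cost.* Put $\alpha_t=\mathcal E_t/(4B^2)$. Given the fit, an alarm occurs with probability $1-(1-\alpha_t)^{n_0}$. The expected squared error of $X_t$ is then
$$4B^2\alpha_t(1-\alpha_t)^{n_0}\le\frac{4B^2}{n_0}\big(1-(1-\alpha_t)^{n_0}\big).$$
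At most $k_0$ novel times have an alarm. So the novel times contribute at most $4B^2k_0/n_0\le4K\rho^2$ to the total expected squared error. The other times contribute at most $17K\rho^2$. This proves the error bound.

The expected number of full reads is at most
$$k_0+Kn_0\frac{17\rho^2}{4B^2}=O(k_0+K\gamma).$$
Each costs $M=\tilde O(1/\gamma)$ uploads. The fits cost $\tilde O(Kk_0)$, and the alarm tests cost $Kn_0=O(K+k_0/\gamma)$. The total is $\tilde O(Kr+r/\gamma)$, and $r/\gamma\le\sigma^2/\delta^2$ by (6). ∎

### D. Proof of Theorem 1

Write $G_t=G_{\theta_t}$. All filter coins of time $t$ are tossed in step 4 of Algorithm 1, so the sequences $G$, $X^\ell$, $h^\ell(c)$, and $y^\ell$ are predictable.

*Comparators.* Fix $\ell\in[J]$. By Assumption 3 or by (3), some projection of rank at most $r_\ell$ approximates every $G_\theta$ to within $2\rho_\ell$. Lemma 2(b) gives a fixed projection $\Pi_\ell$ of rank at most $r_\ell$ with $\|\tilde G_\theta(I-\Pi_\ell)\|_{\mathrm F}\le7\rho_\ell$.

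Set $V_\ell=\Pi_\ell W$, so that $\|V_\ell\|_{\mathrm F}^2\le2r_\ell$. We have
$$G-XV_\ell=(G-\tilde GW)+\tilde G(I-\Pi_\ell)W+(\tilde G-X)V_\ell .$$
Lemmas 2 and 3, together with $\zeta\le\rho_\ell$, give
$$\|G-XV_\ell\|_{\mathrm{av}}=O(\rho_\ell),\qquad\|X(I-\Pi_\ell)\|_{\mathrm{av}}=O(\rho_\ell),\qquad\|X\|_{\mathrm{av}}=O(\sigma).\tag{8}$$

*Passing through the cascade.* Let $\mathcal D_\ell=(I-H_{\ell-1})\cdots(I-H_1)$ and
$$Y^\ell=\mathcal D_\ell G=m^{-1/2}[h^\ell(1)\cdots h^\ell(m)].$$
By (4) with $V=0$, the map $\mathcal D_\ell$ increases the norm of a predictable sequence by a factor of at most $(1+1/J)^{J/2}\le2$. It also commutes with right multiplication by fixed matrices, so
$$Y^\ell-X^\ell V_\ell=\mathcal D_\ell(G-XV_\ell),\qquad X^\ell(I-\Pi_\ell)=\mathcal D_\ell\big(X(I-\Pi_\ell)\big).$$
Thus (8) holds with $(Y^\ell,X^\ell)$ in place of $(G,X)$, with constants independent of $\ell$.

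Now apply Lemma 1 to $H_\ell$. Inequality (4) gives
$$\|Y^{\ell+1}\|_{\mathrm{av}}^2=O(\rho_\ell^2+\nu_\ell r_\ell)=O(\rho_\ell^2).$$
Since $\|Y^1\|_{\mathrm{av}}\le2\sigma$, we can fix an absolute constant $c_0$ such that
$$\|Y^\ell\|_{\mathrm{av}}\le c_0\rho_{\ell-1}\qquad\text{for all }\ell\in[J+1].\tag{9}$$
Let $k_\ell$ be the number of probes of $H_\ell$. Because $\sigma^2/\nu_\ell\le4^\ell$, the bound (5) gives
$$\mathbb E\,k_\ell=O(J^2r_\ell).\tag{10}$$

*Accuracy.* Let $\bar h^\ell=\frac1m\sum_ch^\ell(c)$. By linearity, $\bar h^\ell=H_\ell\bar h^\ell+\bar h^{\ell+1}$, so
$$\nabla F(\theta_t)=\sum_{\ell=1}^J(H_\ell\bar h^\ell)_t+\bar h_t^{J+1}.$$
With $\xi^\ell=y^\ell-\bar h^\ell$, the error sequence of the estimator is $\sum_{\ell\le J}H_\ell\xi^\ell+\xi^{J+1}$.

The samples in step 3 are drawn after $h_t^\ell$ is determined. Hence (9) gives
$$\|\xi^\ell\|_{\mathrm{av}}\le\frac{\|Y^\ell\|_{\mathrm{av}}}{\sqrt{N_\ell}}\le\frac\delta{3(J+1)}.$$
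By (4) with $V=0$, we have $\|H_\ell\xi^\ell\|_{\mathrm{av}}\le(1+\sqrt2)\|\xi^\ell\|_{\mathrm{av}}$. The triangle inequality bounds the total error by $\delta$.

*Cost.* By (10) and $r_\ell\rho_{\ell-1}^2\le4\sigma^2$, the expected number of uploads in step 4 is at most
$$\sum_{\ell=1}^JN_\ell\,\mathbb Ek_\ell+KN_{J+1}=O\Big(\frac{J^5\sigma^2+J^2K\zeta^2}{\delta^2}\Big).$$
Step 1 and the normalization add $\tilde O(Kr+\sigma^2/\delta^2)$ uploads.

There are $\tilde O(K)$ epochs. In each of them, a client computes at most $s(1+\sum_\ell k_\ell)$ sample gradients. So $\mathbb E\sum_tb_t=\tilde O(sKr)$. Since $s\le\phi$ and $r\le\zeta^2/\delta^2$, we conclude that $\mathbb E\,\Gamma=\tilde O(\phi(\sigma^2+K\zeta^2)/\delta^2)$. ∎

## V. Analysis of Federated Oracle Complexity

We return to the original parameters $(\sigma,r,\zeta)$ and write $R=R(\epsilon)$.

### A. Proof of Theorem 2

Condition on anchors for which Theorem 1 holds, and let $e_i=v_i-\nabla F(\theta^{(i)})$. Within a block of $q$ iterations, $e_{i+1}-e_i$ has conditional mean zero. By Assumption 1, its conditional second moment is at most $\|v_i\|^2/(4q)$. Theorem 1 controls the errors at the starts of the blocks. Therefore,
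$$\sum_i\mathbb E\|e_i\|^2\le qK\delta^2+\frac14\sum_i\mathbb E\|v_i\|^2 .$$

Assumption 1 also implies that $\nabla F$ is $L$-Lipschitz, so
$$F(\theta^{(i+1)})\le F(\theta^{(i)})-\frac1{4L}\Big(\|\nabla F(\theta^{(i)})\|^2+\frac12\|v_i\|^2-\|e_i\|^2\Big).$$
Summing over $i$ shows that the output satisfies
$$\mathbb E\|\nabla F(\theta^*)\|^2\le\frac{4L\Delta}{qK}+\delta^2\le\frac{\epsilon^2}8 .$$

The recursive updates cost $O(\phi Kq^2)=O(\phi KR)$. Algorithm 1 costs $\tilde O(\phi(\sigma^2/\epsilon^2+KR))$ in expectation, since $R(\delta)\le16R$. By (2),
$$KR\le\frac{2\sigma^2+64L\Delta\sqrt R}{\epsilon^2}.$$
Stop the algorithm if it would exceed ten times the resulting bound on its expected cost. By Markov's inequality, the total failure probability is at most $0.01+0.1+1/8<1/3$. ∎

### B. Proof of Theorem 3

We prove the two terms separately. We may assume that the algorithm halts when its budget is exhausted, whatever answers it receives.

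**The sampling term.** Let $f_c(\theta)=\frac L2\|\theta\|^2+\sigma z_c\theta_1$. The $z_c\in\{\pm1\}$ are independent, with a common mean equal to either $\beta$ or $-\beta$, where $\beta=4\epsilon/\sigma\le1/2$. Assumptions 2 and 3 hold with zero error and rank at most two.

Let $\bar z$ be the average of the $z_c$. By Chebyshev's inequality, $\bar z$ is within $\beta/2$ of its mean with probability at least $0.99$. In that case, $F(0)-\inf F\le18\epsilon^2/L\le\Delta$. Moreover, the first coordinate of every $\epsilon$-stationary point has the sign opposite to the mean.

A successful algorithm thus identifies the mean with probability at least $0.66$ under each hypothesis. Each upload reveals at most one new $z_c$, which contributes at most $4\beta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, $\Omega(\sigma^2/\epsilon^2)$ uploads are necessary.

**A hidden chain.** For the second term, we combine the chain method of [22], the smooth progress indicator of [9], the odd–even split of [23], and the parallel blocks of [8].

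Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\varphi(z)=15(\arctan z+\pi/2)$, so that $\varphi\ge0$ and $\varphi'\ge3$ on $[-1,2]$.

Take distinct indices $i_1,\dots,i_T\in[D]$. For $y\in\mathbb R^D$, write $z_t=y_{i_t}$ and $z_0=2$. For a large absolute constant $A$, define
$$u_t=\chi(z_{t-1})\varphi(z_t),\qquad\beta_t=1-\chi\Big(16\sum_{k\ge t}(z_k-\tfrac12)_+^3\Big),\qquad\kappa=1-\chi\Big(\frac{\|y\|^2}{AT}\Big).$$
For $b\in\{0,1\}$, set
$$\Phi=\frac12\|y\|^2-\kappa\sum_{t=1}^Tu_t,\qquad E_b=\kappa\sum_{t\equiv b\ (\mathrm{mod}\ 2)}u_t\beta_t,\qquad\bar\Phi=\Phi+E_0+E_1 .$$
The *$k$-truncation* of one of these functions drops all indices above $k$ from every sum over the chain. It depends only on $i_1,\dots,i_k$. Call $y$ *$k$-blind* if $\|y\|^2>2AT$, or if $z_t<1/2$ for all $t>k$.

**Lemma 4 (Hidden Chain).** *There are absolute constants $A,C\ge1$ such that:*

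(a) *$\Phi(0)-\inf\Phi\le CT$, and $\|\nabla^2\Phi\|_{\mathrm{op}}$, $\|\nabla E_b\|$, and $\|\nabla^2E_b\|_{\mathrm{op}}$ are at most $C$ everywhere.*

(b) *If $y$ is $k$-blind for some $k<T$, then $\|\nabla\Phi(y)\|\ge1$.*

(c) *Near a $k$-blind point, $\bar\Phi$ equals its $k$-truncation. So does $E_b$ if $b\equiv k\pmod 2$ or $k=T$.*

*Proof.* (a) Let $u=\sum_tu_t\ge0$. Then $u=O(T)$ and $\|\nabla u\|=O(\sqrt T)$. The Hessian of $u$ is tridiagonal in $(z_t)$, so it has norm $O(1)$. Also, $\|\nabla\kappa\|=O(T^{-1/2})$ and $\|\nabla^2\kappa\|_{\mathrm{op}}=O(1/T)$. The claims about $\Phi$ follow.

Put $w_k=(z_k-1/2)_+$. The derivatives of $\beta_t$ vanish unless $\sum_{k\ge t}w_k^3\le1/8$. In that case, $w_k\le1/2$ for $k\ge t$, and $\sum_{k\ge t}w_k^4\le1/16$. So each $u_t\beta_t$ has bounded value, gradient, and Hessian. All three vanish unless $z_{t-1}>1$ and $z_k<1$ for all $k\ge t$. This holds for at most one $t$, which proves the claims about $E_b$.

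(b) We have
$$\nabla\Phi=\Big(1+\frac{2u}{AT}\,\chi'\Big(\frac{\|y\|^2}{AT}\Big)\Big)y-\kappa\nabla u .$$
If $\|y\|^2>AT$, the norm of this vector is at least $\sqrt{AT}-O(\sqrt T)\ge1$ for large $A$. Otherwise, $\kappa=1$, $\nabla\kappa=0$, and $z_T<1/2$. Let $t$ be the first index with $z_t<2$. Then $\chi(z_{t-1})=1$, so
$$\frac{\partial\Phi}{\partial z_t}\le z_t-\varphi'(z_t)\le-1 .$$

(c) The set of $k$-blind points is open. If $\|y\|^2>2AT$, then $\kappa=0$ nearby and the claim is immediate. Otherwise, the coordinates $z_t$ with $t>k$ contribute nothing to any $\beta_{t'}$. In particular, $\beta_t=1$ for $t>k$, so these terms vanish in
$$\bar\Phi=\tfrac12\|y\|^2-\kappa\sum_tu_t(1-\beta_t).$$
Moreover, $u_t=0$ for $t\ge k+2$, and the term $t=k+1$ does not occur in $E_b$. ∎

**The instance.** Set
$$n=\max\Big\{\Big\lfloor\frac{\zeta^2}{(8C\epsilon)^2}\Big\rfloor,\ \Big\lfloor\min\Big\{\frac r2,\frac\sigma{12C\epsilon}\Big\}\Big\rfloor\Big\},$$
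$$\alpha=\frac{2\epsilon}{\sqrt n},\qquad\lambda=\frac{12C\epsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{24C^2\sqrt n\,\epsilon^2}\Big\rfloor .$$
For large $c_1$, we have $n\ge1$, $n=\Theta(R)$, and $2n\le m$. If $T=0$, then $L\Delta\sqrt R/\epsilon^2=O(R)=O(\sigma^2/\epsilon^2)$, and the sampling term suffices. So assume $T\ge1$.

Split $\theta$ into $n$ blocks $\theta_{[j]}\in\mathbb R^D$, leaving any further coordinates unused. Give each block its own independent, uniformly random list of hidden indices. Divide the clients into $2n$ groups $(j,b)\in[n]\times\{0,1\}$, each containing a fraction $q_{j,b}\ge1/(4n)$ of the population. Every sample in group $(j,b)$ has the loss
$$\alpha\lambda\Big(\sum_{i=1}^n\bar\Phi^{(i)}(\theta_{[i]}/\lambda)-\frac1{q_{j,b}}E_b^{(j)}(\theta_{[j]}/\lambda)\Big).\tag{11}$$
Then $F(\theta)=\alpha\lambda\sum_i\Phi^{(i)}(\theta_{[i]}/\lambda)$.

By Lemma 4(a), the initial gap is at most $\alpha\lambda nCT\le\Delta$. The mean-square smoothness constant is at most $(3+\sqrt{8n})C\alpha/\lambda\le L$. This verifies Assumption 1.

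Let $a_\theta$ be the gradient of the part of (11) that is common to all clients. Every client's gradient is within $4nC\alpha=8C\sqrt n\,\epsilon$ of $a_\theta$. There are two cases.

- If $n$ is the first term of the maximum, this distance is at most $\zeta$. Assumptions 2 and 3 hold with $C_\theta=0$ and with $P$ the projection onto constant vectors.
- Otherwise, let $\psi_c\in\mathbb R^{2n}$ indicate the group of $c$, and let the columns of $C_\theta$ be the groups' deviations from $a_\theta$. Then $\|C_\theta\|_{\mathrm F}\le12Cn\epsilon\le\sigma$. Let $P$ project onto the vectors that are constant on groups, so its rank is $2n\le r$. Both assumptions hold with zero error.

**One link per upload.** Consider an algorithm with budget below $\phi nT/2$. It makes fewer than $nT/2$ client contacts and at most $Q=m\phi nT$ oracle calls. Order the contacts within each epoch arbitrarily, and reveal every oracle answer to all parties.

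Run the algorithm against a simulated oracle with counters $k_1=\dots=k_n=0$. At the start of a contact with group $(j,b)$, increase $k_j$ by one if $k_j<T$ and $k_j\not\equiv b\pmod2$. Answer all calls in this contact using (11), with each block $i$ replaced by its $k_i$-truncation. Treat the output as one last query.

In the simulation, a query depends only on the algorithm's randomness and on the first $k_i$ hidden indices of each block. Given these, each later index is uniform on at least $D-T$ coordinates. A vector with $\|y\|^2\le2AT$ has at most $8AT$ coordinates that are at least $1/2$. Hence the probability that some query fails to be $k_i$-blind in some block $i$ is at most
$$\frac{8AnT^2(Q+1)}{D-T}.$$
This is at most $0.1$ for a polynomially large $D$.

Outside this event, Lemma 4(c) shows that the simulated and real executions coincide. Each contact increases at most one counter by one, so more than $n/2$ blocks end with $k_i<T$. By Lemma 4(b), the output satisfies
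$$\|\nabla F(\theta^*)\|\ge\alpha\sqrt{n/2}>\epsilon .$$
For some choice of hidden indices, the success probability is therefore at most $0.1$. Thus,
$$\Gamma^*(\epsilon)\ge\frac{\phi nT}2=\Omega\Big(\frac{\phi L\Delta\sqrt R}{\epsilon^2}\Big).\qquad∎$$

## VI. Conclusion

We determined, up to logarithmic factors, the federated oracle complexity of non-convex losses that are smooth in the data. Membership in an unknown Hilbert ball lowers the optimal exponent of $1/\epsilon$ from $3$ to $5/2$ in any data dimension. Approximate low rank lowers it further, towards $2$. Learning the structure costs about as much as one Monte Carlo estimate of the gradient.

Several questions remain. Our lower bound uses mean-square smoothness and a large population, and does not settle the cases of individually smooth losses or $m\ll\sigma^2/\epsilon^2$. The radius $\sigma$ can exceed the standard deviation of the clients' gradients, in which case the gain appears only for small $\epsilon$. Finally, $\mathsf{FedCR}$ needs anchors that can be contacted repeatedly, and it uses the free broadcasts and parallel local computation that the cost model of [1] allows. We do not know whether the exponent $5/2$ is attainable when every gradient evaluation is charged.

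## Appendix: Proof of Proposition 1

In both parts, we construct a feature map $\psi(x)$ for individual samples. Averaging over a client's samples preserves all of the bounds.

(a) Let $\psi(x)=(2^{-(k+1)/2}x^{\otimes k})_{k\ge0}$, which has norm at most one. A partial derivative with the stated expansion equals $\langle w,\psi(x)\rangle$ for $w=(2^{(k+1)/2}A_k)_{k\ge0}$, and $\|w\|\le\sqrt2B$. Using these $p$ vectors as the rows of $C_\theta$ proves the first claim.

Now consider a network of fixed depth with an entire activation, such as erf or GELU. Use the squared loss, with the label included as a coordinate of $x$. Keep the weights bounded by parametrizing each first-layer weight vector as $\vartheta/\sqrt{1+\|\vartheta\|^2}$, and each later weight as $\tanh(\vartheta)$ divided by the fan-in. Fixed multiples of these weights are also allowed.

We argue as in [15]. Let $\|u\|_\circ$ be the infimum of $\sum_k2^{k/2}\|A_k\|_{\mathrm F}$ over all expansions of $u$. This norm is submultiplicative, because $\|A\otimes A'\|_{\mathrm F}=\|A\|_{\mathrm F}\|A'\|_{\mathrm F}$. So for an entire function $h(z)=\sum_kh_kz^k$,
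$$\|h(u)\|_\circ\le\sum_k|h_k|\,\|u\|_\circ^k<\infty .$$
A linear form $\langle w,x\rangle$ has norm at most $\sqrt2\|w\|$, and each later weight vector has bounded $\ell^1$-norm. By induction over layers, every neuron and each of its partial derivatives with respect to the parameters has norm bounded independently of $d$ and the width. The same then holds for the partial derivatives of the squared loss.

(b) We use [1, Lemma 1] and the dimension count in the proof of [1, Theorem 1]. They provide spaces $\mathcal V_j$ of piecewise polynomials with $\dim\mathcal V_j=O(2^j)$, such that every $(\eta,L_2)$-Hölder function $u$ is within $O(2^{-j\eta/d})$ of some $u_j\in\mathcal V_j$ in the supremum norm. Taking $j=k$ gives Assumption 3.

By John's theorem, an $N$-dimensional space of bounded functions has a Euclidean norm lying between $\|\cdot\|_\infty$ and $\sqrt N\|\cdot\|_\infty$. In this norm, point evaluations are represented by vectors of length at most one. Apply this to $\mathcal V_j+\mathcal V_{j-1}$, with $\mathcal V_{-1}=\{0\}$ and $u_{-1}=0$. We obtain
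$$u_j-u_{j-1}=\langle w_j,\psi_j(\cdot)\rangle,\qquad\|\psi_j(x)\|\le1,\qquad\|w_j\|\le\alpha_j,$$
where $\alpha_j=O(2^{j(1/2-\eta/d)})$, and neither $\psi_j$ nor $\alpha_j$ depends on $u$.

Let $\alpha=\sum_{j\le k}\alpha_j$, and set
$$\psi=\big(\sqrt{\alpha_j/\alpha}\;\psi_j\big)_{j\le k},\qquad w=\big(\sqrt{\alpha/\alpha_j}\;w_j\big)_{j\le k}.$$
Then $u_k=\langle w,\psi(\cdot)\rangle$, with $\|\psi(x)\|\le1$ and $\|w\|\le\alpha$. Applying this to all $p$ partial derivatives gives Assumption 2 with the stated parameters. ∎
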